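\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}

\title{On the dimension needed for $n$ lattice points\\ with prescribed $\ell_p$ distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
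\maketitle

\begin{abstract}
Let $N_p(n,q)$ be the least $N$ such that any $n$ vectors with entries in $\{0,\dots,q-1\}$, of whatever dimension, have an $\ell_p$-isometric copy in $\Z^N$. With real coordinates, $\binom n2$ dimensions always suffice. We determine the order of $N_p(n,q)$ for every $1\le p<\infty$ other than $2$, uniformly in $n\ge4$ and $q\ge3$. It is $n^2\log n$ for $p=1$, $n^2\log(nq)$ for integers $p\ge3$, and $qn^2\log n$ for non-integer rationals, while $N_p(n,q)$ is infinite for irrational $p$. We also show that, for each $n\ge3$, a bound independent of $q$ exists only when $p=1$ or $p=2$. Thus the Hilbert--Waring theorem, which is the case of two points, does not extend to triangles for any exponent $p\geq 3$. The proofs study the semigroup spanned by the vectors $(|v_i-v_j|^p)_{i<j}$ by means of coin-weighing matrices, units of number fields and o-minimal point counting.
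\end{abstract}

\section{Introduction}

Let $\bx_1,\dots,\bx_n\in\{0,\dots,q-1\}^d$, and let $\|\cdot\|$ be the $\ell_p$ norm, where $1\le p<\infty$. A \emph{copy} of this family in $\Z^N$ consists of points $\by_1,\dots,\by_n\in\Z^N$ with $\|\by_i-\by_j\|=\|\bx_i-\bx_j\|$ for all $i,j$. Let $N_p(n,q)$ be the least $N$ such that every such family, for every $d$, has a copy in $\Z^N$, and $\infty$ if there is no such $N$. In Theorems \ref{thm:one}, \ref{thm:integer} and \ref{thm:general} we prove that, for all $n\ge4$ and $q\ge3$,
\begin{equation}\label{eq:main}
N_p(n,q)\asymp
\begin{cases}
n^2\log n & \text{if } p=1,\\
n^2\log(nq) & \text{if } p=3,4,5,\dots,\\
q\,n^2\log n & \text{if } p\in\Q\setminus\Z,
\end{cases}
\qquad\text{and}\qquad N_p(n,q)=\infty\ \text{ if } p\notin\Q,
\end{equation}
with implied constants depending only on $p$. Corollary \ref{cor:class} lists all pairs $(n,p)$ for which the dimension is bounded independently of $q$.

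The question comes from the work of Gerdjikov, Minchev and Savov \cite{GMS}, who found the asymptotic probability that $n$ random lattice vectors are equidistant as $d\to\infty$. They write the squared distances as a sum of $d$ contributions, one per coordinate, and determine the \emph{group} which these contributions generate. They also observe \cite[Remark 3.5]{GMS} that for $\ell_p$ distances the arithmetic changes according to whether $p$ is an integer. The distances which can actually occur form the \emph{semigroup} with the same generators. We ask how many generators are needed to reach each of its elements, that is, how high the dimension must be before every configuration appears.

Equidistant families are cheap. If $p$ is an integer and $n\ge3$, the $p$th power of the common distance is even, and the Hilbert--Waring theorem gives a copy made of $n$ disjointly supported vectors with $O_p(1)$ non-zero entries each. To see why other families are expensive, take $p=4$ and let the coordinates $(x_k,w_k)$ of $\bx,\bw$ run through some of the first $J$ solutions of $x^2-2w^2=1$. By strict convexity, every copy of the family $s\bx+t\bw$, with integers $|s|,|t|\le4$, is a translate of a family $s\bx'+t\bw'$. The distances determine the quartic form $\sum_k(sx_k+tw_k)^4$, and therefore
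\[
\sum_k(x_k'^2-2w_k'^2)^2=\sum_k(x_k^2-2w_k^2)^2\le J .
\]
Elements of $\Z[\sqrt2]$ with small norm are scarce, and $o(J)$ coordinates turn out to be too few to reproduce all $2^J$ choices. The entries are of size $e^{O(J)}$, so this accounts for the factor $\log q$.

Three further ideas are needed for \eqref{eq:main}. The factor $\log n$ is present even for small alphabets, and in Section \ref{sec:semigroup} we obtain it by hiding a coin-weighing matrix in the binary distance vectors. To come down to three or four points, we show in Lemma \ref{lem:three} that a single thin triangle records a whole binary form of degree $p$ in the digits of its side lengths. Finally, for irrational $p$ the linear relations among the numbers $k^p$ are not known in general, and we avoid them by counting integer points on a transcendental hypersurface.

Several special cases of the question are classical. For $n=2$ and integer $p$ it is Waring's problem, in which finiteness is due to Hilbert \cite{Hilbert}. For $p=2$ it is Mordell's problem on sums of squares of integral linear forms \cite{Mordell}. Here a bound depending only on $n$ was given by Icaza \cite{Icaza}, and improved to $e^{O(\sqrt n)}$ by Beli, Chan, Icaza and Liu \cite{BCIL}. For copies in $\R^N$, Ball \cite{Ball} proved that $\binom n2$ dimensions suffice for every $p$, and that this order is needed when $1\le p<2$. The binary distance vectors are the cut vectors of the monograph \cite{DL}. Our upper bounds are a direct application of the exchange argument of Eisenbrand and Shmonin \cite{ES}, which is known to be nearly sharp when the generators may be chosen freely \cite{ADEOW}. The contribution of this paper is the lower bounds, where a copy may use arbitrary lattice points. We do not determine the order for $p=2$, for $q=2$ with rational $p>1$, or for $n=3$ with an integer $p\ge3$ not divisible by $4$.

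\section{The semigroup spanned by the distance map $H_p$}\label{sec:semigroup}

Throughout, $m=\binom n2$ and $[r]=\{1,\dots,r\}$. The letters $c,C$ denote positive constants which depend only on $p$ and may change from line to line. Points of a family may coincide, so $N_p(n,q)$ is non-decreasing in $n$ and $q$, and it is at least $1$ when $n,q\ge2$. A copy remains a copy after an integer translation or a change of sign of a coordinate. An integer family with entries at most $(q-1)/2$ in absolute value can be translated into $\{0,\dots,q-1\}^d$.

Write the points as the rows of a matrix, and define
\[
H_p:v\in\Z^n\mapsto\big(|v_i-v_j|^p\big)_{i<j}\in\R^m .
\]
The vector $(\|\bx_i-\bx_j\|^p)_{i<j}$ is the sum of $H_p(v)$ over the columns $v$. On $\{0,1\}^n$ the map $H_p$ does not depend on $p$, and is the overlapping map of \cite{GMS}.

\begin{theorem}\label{thm:upper}
Let $n,q\ge2$. If $p\geq1$ is rational, then $N_p(n,q)\le Cqn^2\log n$. If $p$ is an integer, then $N_p(n,q)\le Cn^2\log(nq)$. Moreover, $N_1(n,q)\le Cn^2\log n$.
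\end{theorem}

\begin{proof}
Following \cite{ES}, write the given vector as $\sum_{k=1}^s w_kH_p(v_k)$, with positive integers $w_k$, columns $v_k\in\{0,\dots,q-1\}^n$ and $s$ minimal. Then the $2^s$ subset sums of the $H_p(v_k)$ are distinct. Otherwise two disjoint non-empty sets $I,I'$ would have equal sums, and subtracting $\min_{k\in I}w_k$ from the weights on $I$ and adding it to those on $I'$ would decrease $s$.

Let $p=a/b$. By \cite{Hilbert}, every positive integer is a sum of at most $C$ numbers $t^a$, and $t^aH_p(v)=H_p(t^bv)$. Hence there is a copy of dimension at most $Cs$.

A subset sum is determined by the number of its columns with $|v_i-v_j|=h$, for each $i<j$ and $1\le h<q$. Thus $2^s\le\binom{s+q}{q}^m\le(e(1+s/q))^{qm}$, which gives $s\le Cqm\log(2m)$. For integer $p$ we also have $2^s\le(sq^p+1)^m$, so $s\le Cm\log(2mq)$. For $p=1$, a column $v$ may be replaced by the indicator vectors of the sets $\{i:v_i\ge h\}$, $h\ge1$, so $N_1(n,q)=N_1(n,2)$.
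\end{proof}

For binary columns it is convenient to add the origin to the family and to use the identity
\begin{equation}\label{eq:cov}
2u_iu_j=u_i+u_j-|u_i-u_j|,\qquad u\in\{0,1\}^\nu,
\end{equation}
known as the covariance map \cite{DL}. It replaces distance vectors by the matrices $uu^t$. The next theorem gives an element of their semigroup which needs logarithmically more generators than the dimension of the space. An \emph{antichain} is a set of binary vectors none of which is entrywise below another.

\begin{theorem}\label{thm:hard}
For every integer $r\ge2$ there are $\nu\le Cr$, an antichain $S\subset\{0,1\}^\nu$ of vectors with first entry $1$, and a set $T\subset S$ such that $G=\sum_{u\in T}uu^t$ has the following property. If
\begin{equation}\label{eq:rep}
G=\sum_{k=1}^N w_k\,u^{(k)}(u^{(k)})^t
\end{equation}
with positive integers $w_k$ and non-zero $u^{(k)}\in\{0,1\}^\nu$, then all $u^{(k)}$ belong to $S$, and $N\ge cr^2\log r$.
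\end{theorem}

\begin{proof}
By the coin-weighing theorem of Erd\H os and R\'enyi \cite{ER}, there is a binary matrix $U$ with $r$ columns and $h\le Cr/\log r$ rows which is injective on $\{0,1\}^r$. Put $\ell=\lceil\log_2r\rceil$, and let $S$ consist of the $M=r^2\ell$ vectors
\[
u(a,b,i)=(1,\ e_a,\ e_b,\ e_i,\ e_i\otimes Ue_a),\qquad a,b\in[r],\ i\in[\ell],
\]
where $e_a,e_b,e_i$ are standard basis vectors. They have length $\nu=1+2r+\ell+\ell h\le Cr$ and form an antichain.

Split a general vector in the same way as $u=(u_1,\alpha,\beta,\gamma,y)$, and consider the quadratic form
\begin{align*}
\Omega(u)={}&\Big(u_1-\sum_a\alpha_a\Big)^2+\Big(u_1-\sum_b\beta_b\Big)^2+\Big(u_1-\sum_i\gamma_i\Big)^2\\
&+\sum_{i,t}y_{it}(y_{it}-\gamma_i)+\sum_t\Big(\sum_iy_{it}-(U\alpha)_t\Big)^2 .
\end{align*}
Every term is non-negative on $\{0,1\}^\nu$, and all of them vanish exactly on $S\cup\{0\}$. Since $\Omega(u)$ is a linear function of $uu^t$, equation \eqref{eq:rep} forces $u^{(k)}\in S$, whatever the choice of $T\subset S$.

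Different sets $T$ give different matrices $G$. Indeed, for fixed $b$ and $i$, the entries of $G$ at the positions $(\beta_b,y_{it})$, $t\in[h]$, form the image under $U$ of the indicator vector of $\{a:u(a,b,i)\in T\}$.

A representation \eqref{eq:rep} is a multiset of $N$ pairs $(u,w)$ with $u\in S$. Give such a pair the cost $w$. At most $Mt$ pairs have cost at most $t$, and the total cost is $G_{11}=|T|\le M$. By Proposition \ref{prop:count}, there are fewer than $2^M$ such multisets with $N\le cM$. Hence some $T$ has no representation with $N\le cM$.
\end{proof}

\section{Main results}

We begin with $p=1$, where every column splits into binary ones, and then show how to force binary behaviour for other exponents.

\subsection{The binary case}

\begin{theorem}\label{thm:one}
For all $n,q\ge2$ we have $N_1(n,q)\asymp n^2\log n$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, only the lower bound for large $n$ remains. Apply Theorem \ref{thm:hard} with $r\asymp n$ chosen so that $\nu+1\le n$. Take the origin and the $\nu$ rows of the matrix whose columns are the elements of $T$. Consider a copy in $\Z^N$ which fixes the origin. Replace each of its columns $v\in\Z^\nu$ by the indicator vectors of the sets $\{i:v_i\ge h\}$ and $\{i:v_i\le-h\}$ for $h\ge1$. This preserves all $\ell_1$ distances, so by \eqref{eq:cov} it gives a representation \eqref{eq:rep}.

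The non-zero vectors obtained lie in the antichain $S$. Those coming from one column form two chains, so at most two of them are distinct. Collecting equal vectors gives $2N\ge cr^2\log r$.
\end{proof}

\begin{proposition}\label{prop:signs}
Let $p=a/b>1$ be in lowest terms, with $p\ne2$, and let $n\ge2$ and $q\ge3$. Let $\cK$ be the set of positive integers $\kappa\le(q-1)/2$ which are not divisible by $t^b$ for any integer $t\ge2$. Then
\[
N_p(n,q)\ge c\,|\cK|\,n^2\log n .
\]
\end{proposition}

\begin{proof}
Every positive integer is uniquely of the form $\kappa t^b$ with $\kappa$ free of $b$th powers, and its $p$th power is $\kappa^pt^a$. By a theorem of Besicovitch \cite{Bes}, the positive $b$th roots of the integers free of $b$th powers are linearly independent over $\Q$. Since $\gcd(a,b)=1$, so are their $p$th powers. In particular, a copy of the two points $0$ and $(\kappa)_{\kappa\in\cK}$ needs at least $|\cK|$ coordinates. We may therefore assume that $n$ is large.

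Apply Theorem \ref{thm:hard} with $r\asymp n$ and $2\nu+1\le n$. For $i\in[\nu]$, let $\bs_i\in\Z^{\cK\times T}$ have entry $\kappa(2u_i-1)$ in coordinate $(\kappa,u)$, and take the family $0,\pm\bs_1,\dots,\pm\bs_\nu$. By Proposition \ref{prop:rigid}(i), a copy in $\Z^N$ fixing the origin has the form $0,\pm\bs_1',\dots,\pm\bs_\nu'$. The identity
\[
\|\bs_i+\bs_1\|^p+\|\bs_i-\bs_1\|^p=2^{p-1}\big(\|\bs_i\|^p+\|\bs_1\|^p\big)
\]
involves only distances within the family, so it also holds in the copy. By Proposition \ref{prop:rigid}(ii), the entries of $\bs_i'$ and $\bs_1'$ agree up to sign. After deleting zero columns and changing signs, the $k$th entry of $\bs_i'$ is therefore $z_k(2u^{(k)}_i-1)$, where $z_k\ge1$ and $u^{(k)}$ is binary with first entry $1$.

Comparing the distances $\|\bs_i+\bs_1\|$ and $\|\bs_i-\bs_j\|$ and using \eqref{eq:cov}, we obtain
\[
\sum_kz_k^p\,u^{(k)}(u^{(k)})^t=\Big(\sum_{\kappa\in\cK}\kappa^p\Big)G .
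\]
Write $z_k=\kappa_kt_k^b$ as above. By linear independence, for each $\kappa\in\cK$ the coordinates with $\kappa_k=\kappa$ give a representation \eqref{eq:rep} with weights $t_k^a$. So there are at least $cr^2\log r$ coordinates for each $\kappa$.
\end{proof}

\subsection{The integer case}

In this subsection $p\ge3$ is an integer. Then $\cK=\{1\}$, and the dependence on $q$ has to come from elsewhere.

\begin{theorem}\label{thm:integer}
Let $p\ge3$ be an integer. For all $n\ge4$ and $q\ge3$ we have $N_p(n,q)\asymp n^2\log(nq)$.
\end{theorem}

Call a real form $P(z,x,w)$ or $P(z,x)$ of degree $p$ \emph{admissible} if $p$ is even or $P$ is divisible by $z$. For vectors of equal length, write
\[
P[\bz,\bx,\bw]=\sum_kP(z_k,x_k,w_k).
\]
We will construct families whose copies must preserve these sums. The first lemma provides the form to which this is applied. Put $E(z,x,w)=z^{p-1}x$.

\begin{lemma}\label{lem:units}
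There are an admissible form $F(z,x,w)$, non-negative for $z\ge0$, and triples $\tau_1,\tau_2,\dots$ of positive integers such that
\begin{enumerate}
\item[(i)] the entries of $\tau_h$ are at most $6^h$, and $F(\tau_h)\le2$;
\item[(ii)] the numbers $E(\tau_h)$ have distinct finite subset sums;
\item[(iii)] for $V\ge2$ and $t\ge1$, at most $Ct^2\log V$ integer triples in $[-V,V]^3$ have $z\ge1$ and $F\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\ge4$, take
\[
F=z^p+z^{p-4}(x^2-2w^2)^2,\qquad\tau_h=(1,x_h,w_h),\qquad x_h+w_h\sqrt2=(3+2\sqrt2)^h .
\]
Then (i) is clear, and (ii) holds because $x_{h+1}>2x_h$. If $z\ge1$ and $F\le t$, then $z\le t$ and $|x^2-2w^2|\le t$, so (iii) follows from Proposition \ref{prop:norm}.

For $p=3$, put $\theta=2^{1/3}$ and $\xi=z+x\theta+w\theta^2$, and let $\xi^*$ be obtained from $\xi$ by replacing $\theta$ with $e^{2\pi i/3}\theta$. The norm of $\xi$ is $\xi|\xi^*|^2$. Take $F=z|\xi^*|^2$, and let $\tau_h=(z_h,x_h,w_h)$ correspond to $\varepsilon^h$, where $\varepsilon=1+\theta+\theta^2<4$ has norm $1$. The entries of $\tau_h$ are positive and at most $\varepsilon^h$, and $F(\tau_h)=z_h\varepsilon^{-h}\le1$. Multiplication by $\varepsilon$ gives
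\[
z_{h+1}=z_h+2x_h+2w_h,\qquad x_{h+1}=z_h+x_h+2w_h .
\]
Hence $z_h\ge x_h$, $z_{h+1}>z_h$ and $x_{h+1}>2x_h$, which proves (ii). Finally, let $z\ge1$ and $F\le t$. Since $\xi=3z-2\operatorname{Re}\xi^*$, we get $|\xi||\xi^*|^2\le3t+2t^{3/2}\le5t^2$, and Proposition \ref{prop:norm} gives (iii).
\end{proof}

The next two lemmas are needed only for small $n$. Note that every copy of a triangle $L\bz,\,(L+1)\bz,\,-\bx$, with $L$ an integer, can be brought to the form $L\bz',\,(L+1)\bz',\,-\bx'$ with $\bz'\ge0$ by translating and changing signs.

\begin{lemma}\label{lem:three}
There is an integer $C_1=C_1(p)\ge1$ with the following property. Let $W\ge2$ and $L\ge W^{C_1}$ be integers, let $\bz,\bx\in\Z^d$ have norm at most $W$, and let $\bz',\bx'\in\Z^N$. Suppose that $\bz,\bz'\ge0$ and that $L\bz',\,(L+1)\bz',\,-\bx'$ is a copy of $L\bz,\,(L+1)\bz,\,-\bx$. Then
\begin{enumerate}
\item[(a)] $P[\bz',\bx']=P[\bz,\bx]$ for every admissible $P(z,x)$;
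\item[(b)] $\|\bx'\|\le W^{C_1}$;
\item[(c)] $\|\bx'\|=\|\bx\|$, provided that $\bx$ and $\bx'$ are non-negative on the supports of $\bz$ and $\bz'$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $z\ge0$ and $x$, put
\[
\Phi(z,x)=z^p+L^{1-p}|Lz+x|^p-(L+1)^{1-p}|(L+1)z+x|^p .
\]
The sum of $\Phi$ over the coordinates depends only on the side lengths. With $\varphi(s)=|z+s|^p-z^p-pz^{p-1}s$, we have $\Phi=L\varphi(x/L)-(L+1)\varphi(x/(L+1))$. For $s=x/\lambda$,
\[
-\frac{d}{d\lambda}\big(\lambda\varphi(x/\lambda)\big)=s\varphi'(s)-\varphi(s)=p(p-1)s^2\int_0^1\sigma|z+\sigma s|^{p-2}\,d\sigma\asymp s^2(z+|s|)^{p-2},
\]
where the last step follows from homogeneity and compactness. Integrating over $L\le\lambda\le L+1$ gives
\[
\Phi(z,x)\asymp L^{-2}x^2\big(z+|x|/L\big)^{p-2}.
\]
Consequently $\sum_k\Phi(z_k',x_k')=\sum_k\Phi(z_k,x_k)\le CL^{-2}W^p$, and so $x_k'^2\le CW^p$ whenever $z_k'\ge1$. There are at most $W^p$ such coordinates, because $\|\bz'\|=\|\bz\|$.

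Define the integers
\[
\mu_j=\sum_kz_k^{p-j}x_k^j\quad(0\le j<p),\qquad\mu_p=\sum_{z_k>0}x_k^p+\sum_{z_k=0}|x_k|^p,
\]
and define $\mu_j'$ likewise. For $j<p$, both $|\mu_j|$ and $|\mu_j'|$ are at most $W^C$, with $C$ independent of $L$. If $C_1$ is large, then $Lz_k+x_k>0$ on the support of $\bz$, and the same holds in the copy. Expanding the two long sides, we get
\[
\sum_{j=0}^p\binom pj\lambda^{p-j}(\mu_j'-\mu_j)=0\qquad\text{for }\lambda=L,\ L+1 .
\]
Hence $L$ is a root of $\sum_{j<p}\binom pj\big((X+1)^{p-j}-X^{p-j}\big)(\mu_j'-\mu_j)$. For large $C_1$, the coefficients of this integer polynomial are smaller than $L$ in absolute value. It must vanish identically, as otherwise $L$ would divide its lowest non-zero coefficient. The polynomials $(X+1)^{p-j}-X^{p-j}$ have distinct degrees, so $\mu_j'=\mu_j$ for $j<p$, and then also for $j=p$.

This proves (a) and (c). Part (b) follows from $\|\bx'\|^p\le\mu_p'+2\sum_{z_k'>0}|x_k'|^p$.
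\end{proof}

\begin{lemma}\label{lem:four}
There is $C_2=C_2(p)$ with the following property. Let $W\ge2$ be an integer, and let $\bz,\bx,\bw\in\Z^d$ have non-negative entries and norm at most $W$. Then there are four points of $\Z^d$, of norm at most $W^{C_2}$, such that every copy of them in $\Z^N$ yields vectors $\bz',\bx',\bw'\in\Z^N$ of norm at most $W^{C_2}$ with $\bz'\ge0$ and
\[
P[\bz',\bx',\bw']=P[\bz,\bx,\bw]\qquad\text{for every admissible }P .
\]
\end{lemma}

\begin{proof}
Set
\[
\lambda=2W^p,\quad W_1=(\lambda+1)W,\quad V=2W_1^{C_1},\quad K=2(2V)^p+1,\quad L=(2KW_1)^{C_1}.
\]
All these numbers are at most $W^C$. Put $\bu=\lambda\bz+\bx$ and $\bv=K\bu+\bw$, so that $\|\bu\|\le W_1$ and $\|\bv\|\le2KW_1$. Our four points are
\[
L\bz,\qquad(L+1)\bz,\qquad-\bu,\qquad-\bv .
\]
Bring a copy to the form $L\bz',(L+1)\bz',-\bu',-\bv'$ with $\bz'\ge0$, and define $\bx'=\bu'-\lambda\bz'$ and $\bw'=\bv'-K\bu'$.

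Lemma \ref{lem:three}(a) applies to $(\bz,\bu)$ and to $(\bz,\bv)$. After a linear substitution, it shows that the admissible forms in $(\bz,\bx)$ and in $(\bz,K\bx+\bw)$ are preserved. Taking the form $z^{p-2}x^2$ and using H\"older's inequality, we see that on the support of $\bz'$,
\[
|x_k'|\le W^{p/2},\qquad|Kx_k'+w_k'|\le2KW^{p/2}.
\]
By the choice of $\lambda$, both $\bu'$ and $\bv'$ are non-negative there. Lemma \ref{lem:three}(c) now gives $\|\bu'\|=\|\bu\|$ and $\|\bv'\|=\|\bv\|$.

The distance $\|\bv-\bu\|$ is preserved too. So the norms of $\bu$, $(K-1)\bu+\bw$ and $K\bu+\bw$ are all preserved, and we can apply Lemma \ref{lem:three} to $(\bu,\bw)$ with $K-1$ in place of $L$. Its part (b) is unaffected by changes of sign, and gives $\|\bw'\|\le W_1^{C_1}$. Thus $\bz',\bx',\bw'$ have norm at most $V$.

Finally, for $j<p$, and also for $j=p$ if $p$ is even, $K$ is a root of the integer polynomial
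\[
\sum_kz_k'^{\,p-j}(Xx_k'+w_k')^j-\sum_kz_k^{p-j}(Xx_k+w_k)^j .
\]
By H\"older's inequality its coefficients are at most $2(2V)^p<K$ in absolute value. Hence it vanishes identically, and every admissible monomial is preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integer}]
Theorem \ref{thm:upper} gives the upper bound, and Proposition \ref{prop:signs} gives $N_p(n,q)\ge cn^2\log n$. It remains to prove that $N_p(n,q)\ge cn^2\log q$ when $q\ge n^2$ and $q$ is large in terms of $p$. Put $n_0=(2p+1)^2+p+3$.

Suppose first that $4\le n<n_0$. Choose an integer $J\asymp\log q$ such that $W=12^J$ satisfies $W^{C_2}\le(q-1)/2$. For $T\subset[J]$, apply Lemma \ref{lem:four} to the vectors whose coordinates are the triples $\tau_h$, $h\in T$. A copy in $\Z^N$ gives a multiset of at most $N$ triples $(z_k',x_k',w_k')$ with $z_k'\ge1$ and entries at most $W^{C_2}$ in absolute value. Its sum of $E$ determines $T$, and its sum of $F$ is at most $2J$. By Lemma \ref{lem:units}(iii), Proposition \ref{prop:count} applies with cost $F$ and $M=J$. Hence some $T$ needs $N\ge cJ$.

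Now let $n\ge n_0$, and set
\[
r=\lfloor n/n_0\rfloor,\qquad J=\lfloor(\log q)/20\rfloor,\qquad M=r^2J,\qquad W=r\,12^J,\qquad L=2pW .
\]
For $T\subset[r]\times[r]\times[J]$, define vectors $\bx_i,\bw_i,\bz_j\in\Z^T$, for $i,j\in[r]$, as follows. In coordinate $(i,j,h)$, the entries of $\bz_j,\bx_i,\bw_i$ form the triple $\tau_h$, and the other vectors vanish. All these vectors have norm at most $W$. Take the family
\[
s\bx_i+t\bw_i\quad(s,t\in\Z,\ |s|,|t|\le p),\qquad\lambda\bz_j\quad(\lambda=\pm1,\,L,\,L+1,\dots,L+p).
\]
It has at most $rn_0\le n$ points, and its entries are at most $3pr\,72^J\le(q-1)/2$ in absolute value.

Consider a copy in $\Z^N$ which fixes the origin. Proposition \ref{prop:rigid}(i), applied along the rows, columns and diagonals of each grid and along the multiples of each $\bz_j$, shows that it has the same form with vectors $\bx_i',\bw_i',\bz_j'$ of norm at most $W$. By Proposition \ref{prop:rigid}(ii), the $\bz_j'$ have disjoint supports, and so do the pairs $(\bx_i',\bw_i')$ for different $i$. After changing signs, all $\bz_j'$ are non-negative.

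For $\lambda\ge L$, the vector $\lambda\bz_j'+s\bx_i'+t\bw_i'$ is non-negative on the support of $\bz_j'$. So the $p$th power of its norm is a polynomial in $\lambda$ of degree at most $p$. The coefficient of $\lambda^e$ is the sum over the coordinates of $\binom pe z^e(sx+tw)^{p-e}$, for $e\ge1$, and also for $e=0$ if $p$ is even. The same is true in the original family. Interpolating first in $\lambda$ and then in $s,t$, we obtain
\begin{equation}\label{eq:pairs}
P[\bz_j',\bx_i',\bw_i']=P[\bz_j,\bx_i,\bw_i]\qquad\text{for all }i,j\text{ and all admissible }P .
\end{equation}

Let $\bz,\bx,\bw$ be the sums of the $\bz_j$, the $\bx_i$ and the $\bw_i$, and similarly in the copy. By disjointness of the supports, for a monomial $P$ the number $P[\bz,\bx,\bw]$ is the sum of the $P[\bz_j,\bx_i,\bw_i]$. This sum is over $j$ alone if $P=z^p$, over $i$ alone if $P$ does not involve $z$, and over all $(i,j)$ otherwise. Hence
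\[
F[\bz',\bx',\bw']=F[\bz,\bx,\bw]\le2M .
\]
To each coordinate lying in the supports of some $\bz_j'$ and some pair $(\bx_i',\bw_i')$, attach the label $(i,j,\tau)$, where $\tau$ is the triple of their entries, and give it the cost $F(\tau)$. By Lemma \ref{lem:units}(iii), the number of possible labels with cost at most $t$ is at most $Cr^2t^2\log W\le CMt^2$. The total cost is at most $2M$, since $F\ge0$ on the unlabelled coordinates. The multiset of labels determines all $E[\bz_j',\bx_i',\bw_i']$, and hence $T$, by \eqref{eq:pairs} and Lemma \ref{lem:units}(ii). There are $2^M$ sets $T$, so by Proposition \ref{prop:count} one of them needs $N\ge cM\ge cn^2\log q$.
\end{proof}

\subsubsection{Three points}

The restriction $n\ge4$ cannot be lowered to $n\ge2$, because $N_p(2,q)$ is bounded by the Hilbert--Waring theorem. We now show that boundedness is already lost for triangles.

\begin{theorem}\label{thm:triangle}
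For every integer $p\ge3$ and all $q\ge3$ we have $N_p(3,q)\ge c\log\log q$. If $4\mid p$, then $N_p(3,q)\asymp\log q$.
\end{theorem}

\begin{proof}
We may assume that $q$ is large. Let $K$ be a large integer, and put
\[
Q_j=2^{(p+2)^j},\qquad\theta_j=\sum_{i=1}^j\frac1{Q_i}=\frac{R_j}{Q_j},\qquad\theta=\theta_{K+1}=\frac RQ ,
\]
where $Q=Q_{K+1}$. All numerators are odd. So there is a unimodular substitution $(y,s)\mapsto(z,x)$, with coefficients at most $Q$ in absolute value, in which $z=Ry-Qs$. Write $\xi=z/Q=\theta y-s$. Let the coordinates of $\bz,\bx\in\Z^K$ correspond to $(y,s)=(Q_j,R_j)$ for $j\in[K]$. Their values of $\xi$ satisfy
\[
Q_j^{-p-1}\le\xi_j\le2Q_j^{-p-1}.
\]
Form the triangle of Lemma \ref{lem:three} with $W=Q^3$ and $L=W^{C_1}$. Its entries are at most $Q^C$ in absolute value, so we may take $K\asymp\log\log q$.

Suppose that this triangle has a copy in $\Z^N$ with $N<K/6$, and let $y_k',s_k',\xi_k'$ correspond to $(z_k',x_k')$. The forms $\xi^p$ and $\xi^{p-2}y^2$ are admissible, so their sums are preserved, and both sums are at most $1$. Therefore $0\le\xi_k'\le1$ and $\xi_k'^{\,p}y_k'^2\le1$.

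Each $|y_k'|$ lies in at most three of the intervals $(Q_{j-1},Q_{j+2}]$. Hence for some $j\in[K/2,K]$ this interval contains none of them. Consider the integer polynomial
\[
P(X)=\sum_{|y_k'|\le Q_{j-1}}(y_k'X-s_k')^p-\sum_{i<j}(Q_iX-R_i)^p .
\]
Since $|s_k'|\le|y_k'|+1$, the absolute values of its coefficients add up to at most $2K(3Q_{j-1})^p<Q_j$. As the sum of $\xi^p$ is preserved,
\[
P(\theta)=\sum_{i=j}^K\xi_i^p-\sum_{|y_k'|>Q_{j+2}}\xi_k'^{\,p}.
\]
The first sum lies between $Q_{j+1}^{-p}$ and $4Q_j^{-p-1}$, and the second is at most $KQ_{j+2}^{-2}<Q_{j+1}^{-p}$. Thus $0<P(\theta)\le4Q_j^{-p-1}$, and in particular $P\ne0$. Since $|\theta-\theta_j|\le2Q_j^{-p-2}$ and $|P'|\le pQ_j$ on $[0,1]$, we get
\[
|P(\theta_j)|\le(4+2p)Q_j^{-p-1}<Q_j^{-p}.
\]
But $Q_j^pP(\theta_j)$ is an integer, so $P(\theta_j)=0$. Then $Q_j$ divides the leading coefficient of $P$, which is impossible. This proves the first assertion.

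If $4\mid p$, apply Lemma \ref{lem:three} with $W=12^J$ to the vectors with coordinates $z+x\sqrt2=(3+2\sqrt2)^h$, $h\in T$, where $T\subset[J]$ and $J\asymp\log q$. The cost $(z^2-2x^2)^{p/2}$ is non-negative and has sum $|T|$ in every copy, while the sum of $z^p$ determines $T$. Propositions \ref{prop:count} and \ref{prop:norm} give $N\ge cJ$ for some $T$. The upper bound is in Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
It follows that Mordell's problem has no finite answer for any even exponent $p\ge4$, even in two variables. That is, there is no $N$ such that every sum of $p$th powers of integral binary linear forms is a sum of $N$ of them. Indeed, the form $\sum_k(x_kX+y_kY)^p$ determines the sides of the triangle $0,\bx,\by$.
\end{remark}

The same mechanism operates for $p=2$ if the coordinates must stay non-negative. The \emph{integer completely positive rank} of a matrix is the least number of columns in a factorisation $BB^t$ with non-negative integer $B$. For $2\times2$ matrices which have such a factorisation, it is at most $11$, by Laffey and \v Smigoc \cite{LS}.

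\begin{proposition}
For every $J\geq1$ there is a $3\times3$ matrix, with entries at most $C^J$, whose integer completely positive rank is finite and at least $cJ$. Here $c$ and $C$ are absolute.
\end{proposition}

\begin{proof}
Let $x_h+w_h\sqrt2=(3+2\sqrt2)^h$. The ratios $w_h/x_h$ increase to $1/\sqrt2$, so $v_h=(x_h,w_h,w_Jx_h-x_Jw_h)$ is non-negative for $h\le J$. For $T\subset[J]$, consider $\sum_{h\in T}v_hv_h^t$. Every column of a factorisation is orthogonal to the kernel vector $(w_J,-x_J,-1)$, so it has the form $(x,w,w_Jx-x_Jw)$. Its non-negativity forces $x^2-2w^2\ge0$. These costs add up to $|T|$, we have $x,w\le12^J$, and the sum of $x^2$ determines $T$. Propositions \ref{prop:count} and \ref{prop:norm} complete the proof.
\end{proof}

\subsection{The non-integer case}

Here two points are enough.

\begin{theorem}\label{thm:general}
Let $p>1$ not be an integer.
\begin{enumerate}
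\item[(i)] If $p$ is rational, then $N_p(n,q)\asymp qn^2\log n$ for all $n\ge2$ and $q\ge3$.
\item[(ii)] If $p$ is irrational, then $N_p(n,q)=\infty$ for all $n,q\ge2$.
\end{enumerate}
\end{theorem}

For (ii) we use the following form of the Pila--Wilkie theorem \cite{PW}, due to Habegger and Pila \cite[Corollary 7.2]{HP}.
\begin{quote}
Let $Z\subset\R^a\times\R^b$ be definable in an o-minimal expansion of the real field, and let $\epsilon>0$. There is a constant $A$ with the following property. If, for some $B\ge1$, the points $(y,z)\in Z$ with $y\in\Q^a$ of height at most $B$ have more than $AB^\epsilon$ distinct components $z$, then $Z$ contains a continuous path $(y(t),z(t))$, $0\le t\le1$, with $y$ semialgebraic and $z$ non-constant.
\end{quote}
By Wilkie's theorem \cite{Wilkie}, the real field with exponentiation is o-minimal.

\begin{proof}
In (i), the set $\cK$ of Proposition \ref{prop:signs} contains all square-free positive integers up to $(q-1)/2$. So $|\cK|\ge cq$, and the lower bound matches Theorem \ref{thm:upper}.

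For (ii), suppose that $N_p(2,2)=N<\infty$. Considering two opposite vertices of $\{0,1\}^d$, we see that every positive integer $d\le B$ is a sum of at most $N$ numbers $k^p$ with $k\in[B]$. For some $r\le N$, at least $B/N$ of these integers have such a representation with exactly $r$ terms. Apply the quoted theorem, with $\epsilon=1/2$ and $B$ large, to
\[
Z=\big\{\big((x_1,\dots,x_r,w),z\big):\ x_i>0,\ x_1^p+\dots+x_r^p=w=z\big\}.
\]
Restricting the resulting path to a suitable interval, we get analytic algebraic functions $x_i(t)>0$ and $w(t)$, with $w$ non-constant and $\sum_ix_i^p=w$. Collecting proportional functions gives
\[
(c_0-w)\cdot1^p+\sum_{j=1}^sc_jf_j^p=0 ,
\]
where $c_0\ge0$, $c_j>0$ for $j\geq1$, and $1,f_1,\dots,f_s$ are pairwise non-proportional. Since $w$ is non-constant, $s\ge1$. This contradicts Proposition \ref{prop:powers}.
\end{proof}

\begin{corollary}\label{cor:class}
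Let $n\ge2$ and $1\le p<\infty$. There is an $N$ such that all families of $n$ integer points, of any dimension, have a copy in $\Z^N$ if and only if $p\in\{1,2\}$, or $n=2$ and $p$ is an integer.
\end{corollary}

\begin{proof}
For $p=1$ use Theorem \ref{thm:upper}. For $p=2$, move one point to the origin and use the theorem \cite{Icaza,BCIL} that a sum of squares of integral linear forms in $n-1$ variables is a sum of a number of such squares bounded in terms of $n$. For $n=2$ and integer $p$ use \cite{Hilbert}. Theorems \ref{thm:triangle} and \ref{thm:general} exclude all other cases.
\end{proof}

\appendix
\section{Appendix}

\subsection*{Rigidity in $\ell_p$}

The following facts are standard. The second goes back to Clarkson \cite{Clarkson} and Lamperti \cite{Lamperti}.

\begin{proposition}\label{prop:rigid}
Let $1<p<\infty$.
\begin{enumerate}
\item[(i)] A relation $\bx_2=(1-t)\bx_1+t\bx_3$ with $0\le t\le1$ holds also in every copy.
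\item[(ii)] Let $p\ne2$. Then $\|\bx+\by\|^p+\|\bx-\by\|^p$ equals $2(\|\bx\|^p+\|\by\|^p)$ exactly when $\bx$ and $\by$ have disjoint supports. It equals $2^{p-1}(\|\bx\|^p+\|\by\|^p)$ exactly when $|x_k|=|y_k|$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is the equality case of Minkowski's inequality. For $p>2$ and real $x,y$,
\[
|x+y|^p+|x-y|^p\ge2(x^2+y^2)^{p/2}\ge2(|x|^p+|y|^p),
\]
with equality throughout exactly when $xy=0$. For $p<2$ both inequalities are reversed. Summing over the coordinates proves the first claim of (ii), and applying that claim to $\bx+\by$ and $\bx-\by$ proves the second.
\end{proof}

\subsection*{Auxiliary results}

\begin{proposition}\label{prop:count}
For every $A\ge1$ there is $\delta>0$ with the following property. Let $M\ge1$, and let the elements $v$ of a set have costs $\beta(v)\ge0$ such that, for each $t\ge1$, at most $AMt^A$ elements have cost at most $t$. Then fewer than $2^M$ multisets have at most $\delta M$ elements and total cost at most $AM$.
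\end{proposition}

\begin{proof}
Put $\epsilon=1/(5A)$ and $A'=\sum_{t=1}^\infty At^Ae^{-\epsilon(t-1)}$, so that $\sum_ve^{-\epsilon\beta(v)}\le A'M$. Let $\eta=1/(10A')$, and give a finite multiset the weight $\prod_v\eta e^{-\epsilon\beta(v)}$, where the product is over its elements with multiplicity. The sum of all weights is
\[
\prod_v\big(1-\eta e^{-\epsilon\beta(v)}\big)^{-1}\le e^{2\eta A'M}=e^{M/5}.
\]
With $\delta=1/(5\log(1/\eta))$, each multiset to be counted has weight at least $e^{-2M/5}$. So there are at most $e^{3M/5}<2^M$ of them.
\end{proof}

\begin{proposition}\label{prop:norm}
Let $V\ge2$ and $s\ge1$. In each of the rings $\Z[\sqrt2]$ and $\Z[2^{1/3}]$, there are $O(s\log V)$ elements whose coordinates in the power basis are at most $V$, and whose norm is at most $s$, in absolute value.
\end{proposition}

\begin{proof}
The absolute value of the norm is $|\xi||\xi^*|^e$, where $\xi^*$ is a non-identity conjugate and $e=1$ or $2$ respectively. It is at least $1$ for $\xi\ne0$. So the non-zero elements in question satisfy $(4V)^{-2}\le|\xi|\le4V$, and fall into $O(\log V)$ ranges $D/2<|\xi|\le D$. In such a range $|\xi^*|^e\le2s/D$. Taking the norm of a difference shows that two distinct elements of the range are at least $D/(8s)$ apart. Hence each range contains $O(s)$ of them.
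\end{proof}

The last fact is classical in differential algebra, and we include its short proof.

\begin{proposition}\label{prop:powers}
Let $p$ be irrational, and let $f_0,\dots,f_s$ be positive, analytic, algebraic and pairwise non-proportional functions on an interval. Then $f_0^p,\dots,f_s^p$ are linearly independent over the field of meromorphic algebraic functions on that interval.
\end{proposition}

\begin{proof}
Take a relation $\sum_{j\in I}a_jf_j^p=0$ with non-zero algebraic coefficients and $I$ minimal. Then $|I|\ge2$. Differentiation multiplies its $j$th term by the algebraic function $a_j'/a_j+pf_j'/f_j$, and by minimality these multipliers are all equal. For distinct $i,j\in I$, the functions $f=f_i/f_j$ and $g=a_j/a_i$ therefore satisfy $p\,df/f=dg/g$. On a compact Riemann surface on which both are meromorphic, the non-constant function $f$ has a zero. Comparing residues there gives $p\operatorname{ord}f=\operatorname{ord}g$, so $p$ is rational, a contradiction.
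\end{proof}

\end{document}
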